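# Global minimum cuts with arbitrarily many criteria: tight bounds for monotone norms and polynomial algorithms for fixed ℓₚ norms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study global minimum cuts in undirected graphs and bounded-rank hypergraphs when k nonnegative edge cost functions are combined by a monotone norm N, and k is not assumed to be fixed. Let ω_N(s) be the largest number of nonnegative unit vectors whose sum has norm at most s. For every fixed N and α ≥ 1, we show that the maximum number of α-approximate cuts, over n-node instances with positive minimum cost, is Θ(n^{ω_N(2α)}). For the ℓₚ norm with fixed finite p the bound is O(n^{⌊(2α)^p⌋}), with a constant independent of k, and it is tight for large k. The case p = 1 in graphs is Karger's theorem. Whenever ω_N(2) is bounded and N can be evaluated efficiently, we list these cuts in deterministic polynomial time. In particular, for any number of criteria, we obtain exact polynomial algorithms for the ℓₚ norm with fixed integer p, and for convex quadratic edge costs with nonnegative coefficients. Conversely, under the Exponential Time Hypothesis, no class of efficiently evaluable norms with unbounded ω_N(2) admits a polynomial algorithm.

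**Keywords** Multiobjective optimization · Global minimum cut · Approximate cuts · Monotone norms

**Mathematics Subject Classification** Multiobjective optimization 90C29 · Combinatorial optimization 90C27 · Global minimum cut 05C40, 05C85

## 1 Introduction

We study the multicriteria global minimum cut problem with the number of criteria as part of the input. Let $G=(V,E)$ be a hypergraph on $n\ge 2$ nodes. It is *rank-$\rho$* if no edge has more than $\rho$ nodes, so graphs are the case $\rho=2$. For $X\subseteq V$, let $\delta(X)$ be the set of edges that meet both $X$ and $V\setminus X$. We call $X$ a *cut* if it is neither empty nor all of $V$. Given cost functions, or *criteria*, $c^1,\dots,c^k:E\to\mathbb R_+$, the criteria vector of $X$ is $c(X):=(c^1(\delta(X)),\dots,c^k(\delta(X)))$.

A standard way to compromise between criteria is to minimize a norm of this vector. We call $N:\mathbb R^k_+\to\mathbb R_+$ an *aggregator* if it is positively homogeneous, subadditive, nondecreasing in each coordinate, and zero only at the origin. Every monotone norm is an aggregator. Our problem is

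$$\lambda:=\min_{\emptyset\ne X\subsetneq V}F(X),\qquad\text{where } F(X):=N(c(X)).\tag{1}$$

A cut is *$\alpha$-approximate* if $F(X)\le\alpha\lambda$. We assume throughout that $\lambda>0$. Otherwise the edges of nonzero cost fail to connect $V$, so a minimum cut is easy to find, and there may be exponentially many of them.

The $\ell_1$ norm gives the ordinary minimum cut problem, and the $\ell_\infty$ norm gives the min–max problem. If the criteria are equally likely scenarios, the $\ell_p$ norm minimizes the $p$th moment of the cost. Taking one criterion per edge, we also obtain *quadratic* cut costs $\sum_{e,f\in\delta(X)}Q_{ef}$ for every positive semidefinite matrix $Q$ with nonnegative entries. For $s$-$t$-cuts such objectives are hard at once. The Euclidean norm of two criteria encodes Partition, using parallel two-edge paths with costs $(\xi,0)$ and $(0,\xi)$.

For global cuts, tractability has been known when $k$ is fixed. Armon and Zwick [3] solve the min–max problem in graphs in $O(|E|n^{2k})$ time. Aissi, Mahjoub, McCormick and Queyranne [2] prove strongly polynomial bounds, in bounded-rank hypergraphs, on the number of supported non-dominated cuts and, for $k=2$, of Pareto optimal cuts. Karger [14] improves the first bound to $O(n^{k+1})$. Beideman, Chandrasekaran and Xu [4] bound the number of Pareto optimal cuts by $O(n^{3k-1})$. For unbounded rank and fixed $k$, Chandrasekaran, Chekuri and Zhu [5] give quasi-polynomial algorithms. When $k$ is part of the input, the min–max problem is strongly NP-hard [1,3].

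The starting point of [2,3] is that a single linear objective has few near-optimal cuts. A graph has $O(n^2)$ minimum cuts [9] and $O(n^{\lfloor2\alpha\rfloor})$ $\alpha$-approximate cuts [13]; see [8] for recent work on such counts. For bounded rank, the bound $O(n^{2\alpha})$ appears in [2,15]. One applies these results to (1) by comparing $N$ with a weighted sum, which loses a factor that grows with $k$. For the $\ell_p$ norm the resulting exponent is $2\alpha k^{1-1/p}$. To our knowledge, no polynomial bound or exact polynomial algorithm was known for unbounded $k$ and any $p>1$.

In this paper we show that tractability is governed by a geometric property of the aggregator, and does not require $k$ to be small. Define the *width* of $N$ at $s$ by

$$\omega_N(s):=\max\Big\{r:\ \exists\,a_1,\dots,a_r\in\mathbb R^k_+\text{ with every }N(a_i)\ge1\text{ and }N(a_1+\dots+a_r)\le s\Big\}.$$

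Section 2 develops its basic properties. In Sect. 3 we prove that, for every aggregator and fixed rank, $\omega_N(2\alpha)$ is the exact exponent of the maximum number of $\alpha$-approximate cuts. For example, there are $O(n^4)$ cuts of minimum Euclidean cost however many criteria there are, and this is tight. Section 4 deduces strongly polynomial bounds on Pareto optimal cuts for a fixed number of nonlinear objectives of bounded width. Section 5 gives a polynomial algorithm for fixed rank and bounded $\omega_N(2)$. It also states the converse, which assumes the Exponential Time Hypothesis (ETH) and is proved in the Appendix. Both of these results assume that $N$ can be evaluated in polynomial time.

## 2 The width of an aggregated objective

We first bound the width in the cases of main interest.

- Every aggregator has $\omega_N(s)\le ks$. Indeed, with $\mathbf e_j$ the coordinate vectors, the linear function $\sum_j N(\mathbf e_j)a_j$ lies between $N(a)$ and $kN(a)$. Thus a fixed number of criteria is a special case of bounded width.
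- The $\ell_\infty$ norm has $\omega_N(s)=k\lfloor s\rfloor$.
- The $\ell_p$ norm satisfies $N(a+b)^p\ge N(a)^p+N(b)^p$ for $a,b\ge0$. Hence $\omega_N(s)\le\lfloor s^p\rfloor$, and coordinate vectors give equality when $k\ge\lfloor s^p\rfloor$.
- Let $N(a)=\sqrt{a^{\mathsf T}Qa}$, where $Q$ is positive semidefinite and nonnegative, and zero rows have been discarded. The same inequality holds with $p=2$, so $\omega_N(s)\le\lfloor s^2\rfloor$.

It is convenient to work with edge vectors. For $w\in\mathbb R^E_+$ put $\|w\|:=N(c^1\cdot w,\dots,c^k\cdot w)$. This function is homogeneous, subadditive and nondecreasing. For $D\subseteq E$ we write $\|D\|$ for $\|\mathbf 1_D\|$, so $F(X)=\|\delta(X)\|$. The definition of width gives a pigeonhole principle:

$$\text{if } w_1+\dots+w_r\le w\text{ and every }\|w_i\|\ge\eta>0,\text{ then } r\le\omega_N(\|w\|/\eta).\tag{2}$$

From now on $W$ denotes an upper bound on $\omega_N(2)$, and $q:=2\log_2(W+1)$. Since $\omega_N(2)\ge2$, we have $q>3$.

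The next lemma says that, up to a factor of 3, bounded width implies the superadditivity property of an $\ell_q$ norm. It is a finite form of classical facts about lower estimates and renormings of Banach lattices [16, Sect. 1.f].

**Lemma 1**

(i) *For $s,t\ge1$ we have $\omega_N(st)+1\le(\omega_N(s)+1)(\omega_N(t)+1)$ and $\omega_N(s)<(2s)^{q/2}$.*

(ii) *There is a homogeneous, subadditive, nondecreasing function $\|\cdot\|_*$ on $\mathbb R^E_+$ such that, for all $w,w'\ge0$,*
$$\|w\|\le\|w\|_*\le3\|w\|\qquad\text{and}\qquad\|w\|_*^q+\|w'\|_*^q\le\|w+w'\|_*^q.$$

*Proof* (i) Take $(\omega_N(s)+1)(\omega_N(t)+1)$ vectors of value at least 1, and arrange them in groups of size $\omega_N(s)+1$. Each group sum has value greater than $s$. There are $\omega_N(t)+1$ groups, so the total has value greater than $st$. This proves the first inequality. Iterating it gives $\omega_N(2^j)<(W+1)^j=2^{jq/2}$ for $j\ge1$. Choosing $j$ with $s<2^j\le2s$ gives the second.

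(ii) Let
$$\|w\|_*:=\sup\Big\{\big(\textstyle\sum_i\|w_i\|^q\big)^{1/q}:\ w_i\ge0,\ \sum_iw_i\le w\Big\},$$
where the families are finite. Homogeneity, monotonicity, the lower bound and the superadditivity of $\|\cdot\|_*^q$ are immediate. If $\sum_iw_i\le w+w'$, split each coordinate of each $w_i$ in the ratio $w(e):w'(e)$. Minkowski's inequality then gives subadditivity.

For the upper bound, order the $w_i$ by nonincreasing value. By (2) and (i), $\|w_i\|^q\le2^qi^{-2}\|w\|^q$. Hence $\|w\|_*\le2(\pi^2/6)^{1/q}\|w\|\le3\|w\|$. □

We use part (ii) mostly in the following form:

$$\text{if } w_1+w_2\le w,\text{ then }\min\{\|w_1\|_*,\|w_2\|_*\}\le2^{-1/q}\|w\|_*.\tag{3}$$

## 3 Approximate minimum cuts for an aggregated objective

In this section $G$ has rank $\rho$, and the costs are scaled so that every cut has $F(X)\ge1$. We call a cut *cheap* if $F(X)\le\alpha$. When we merge nodes, all edges keep their identities and costs, so these assumptions are preserved. The *trace* of $X$ on a node set $R$ is $X\cap R$.

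Our strategy is to find two nodes and an edge set of bounded norm such that every cheap cut separating the two nodes has norm almost $1/2$ or more inside that edge set. We then branch on whether a cut separates the two nodes. Successive edge sets will be disjoint, so by (2) a cut can take the separating branch only a limited number of times.

We first show that, in a large family of cheap cuts, some two nearly agree on any given edge set of bounded norm. We use the Sauer–Shelah lemma [19,20]: if a family of subsets of an $h$-element set shatters no $d$ elements, then it has at most $(h+1)^d$ members. Here a set is *shattered* if all its subsets occur as traces. Bounding the Venn diagrams of small cuts is an idea used by Gupta, Lee and Li [12], and the last step of the proof follows Dudley's packing argument [10].

**Lemma 2** *For all $H,\epsilon>0$ there is an integer $M=M(\alpha,\rho,W,H,\epsilon)$ with the following property. If $D\subseteq E$ and $\|D\|\le H$, then any $M$ cheap cuts include two cuts $X,Y$ such that*
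$$S_{XY}:=\{e\in D:\ e\cap(X\triangle Y)\ne\emptyset\}$$
*satisfies $\|S_{XY}\|\le\epsilon$.*

*Proof* Any node sets $X_1,\dots,X_t$ partition $V$ into cells $A_a$, indexed by membership patterns $a\in\{0,1\}^t$. An edge meets at most $\rho$ cells, and it meets only one if no $X_i$ cuts it. Thus

$$\sum_a\mathbf 1_{\delta(A_a)}\le\rho\sum_{i=1}^t\mathbf 1_{\delta(X_i)}.\tag{4}$$

Suppose that the cheap cuts shatter $2^t$ nodes, where $t\ge1$. Then some $t$ cheap cuts have all $2^t$ cells nonempty, and each cell is a cut. By (2), (4) and Lemma 1, $2^t<(2\alpha\rho t)^{q/2}$. This fails for large $t$, so there is a constant $d$ such that no $d$ nodes are shattered.

Next let $r:=\lfloor(6H/\epsilon)^q\rfloor+1$. We claim that, in any nonempty list of subsets of $D$ of norm greater than $\epsilon$, some edge lies in at least a fraction $1/(2r)$ of the sets. Suppose not. Draw $S_1,\dots,S_r$ independently and uniformly from the list, and let $S_i':=S_i\setminus\bigcup_{j<i}S_j$. Given $S_i$, each of its edges lies in $S_i'$ with probability at least $1/2$. Jensen's inequality gives $\mathbb E\|S_i'\|^q\ge(\epsilon/2)^q$. The sets $S_i'$ are disjoint, so $\sum_i\|S_i'\|^q\le(3H)^q$ by Lemma 1. This contradicts the choice of $r$.

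Finally, suppose that $M$ cheap cuts have $\|S_{XY}\|>\epsilon$ for all pairs. By the claim, we can greedily choose at most $h:=\lceil4r\ln M\rceil$ edges that together hit every $S_{XY}$. The $M$ cuts then have distinct traces on the nodes of these edges. Hence $M\le(\rho h+1)^d$, which is false for large $M$. □

The *atoms* of a family of cuts are the classes of nodes that no member separates. The next lemma is the main step. Its proof examines a smallest region that has many atoms and a boundary of bounded norm. If this region is very large, then cheap cuts can only remove small pieces from it, and they must pay for most of the boundary of such a piece. Otherwise the region has bounded size, and Lemma 2 applies.

**Lemma 3** *Given $0<\theta<1/2$ and $H\ge0$, there are constants $L$ and $H'$, depending only on $\alpha,\rho,W,\theta,H$, with the following property. Let $\mathcal X$ be a family of cheap cuts that all avoid a node $v_0$, and suppose that $\mathcal X$ has more than $L$ atoms. Let $D\subseteq E$ satisfy $\|D\|\le H$. Then there are nodes $u,v$ in distinct atoms and a set $D'\subseteq E\setminus D$ with $\|D'\|\le H'$ such that*
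$$\|\delta(X)\cap D'\|\ge\theta\quad\text{for every }X\in\mathcal X\text{ that separates }u\text{ and }v.$$

*Proof* Merge each atom into one node, so that $\mathcal X$ separates every two nodes. Put
$$K:=\frac{3\alpha}{1-2^{-1/q}},\qquad M:=M(\alpha,\rho,W,H+K,1-2\theta),\qquad L:=2^M,\qquad\eta:=\frac1{4L^2}.$$
Below, "bounded" means bounded in terms of $\alpha,\rho,W,\theta,H$.

Let $R\subseteq V$ be a smallest set with $|R|>L$ and $\|\delta(R)\|_*\le K$. It exists because $V$ has these properties. Let $D^+:=D\cup\delta(R)$, so $\|D^+\|\le H+K$. Note that an edge outside $D^+$ that meets $R$ is contained in $R$.

Suppose that $X\in\mathcal X$ splits $R$ into two nonempty sides. Then
$$\delta(R\cap X)\subseteq\delta(X)\cup\{e\in\delta(R):e\subseteq X\},$$
$$\delta(R\setminus X)\subseteq\delta(X)\cup\{e\in\delta(R):e\cap X=\emptyset\}.$$
The two subsets of $\delta(R)$ are disjoint. By (3), one side, which we call $A_X$, satisfies $\|\delta(A_X)\|_*\le3\alpha+2^{-1/q}K=K$. The minimality of $R$ gives $|A_X|\le L$.

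Let $U$ be the union of the sets $A_X$. Every singleton $\{z\}\subseteq A_X$ is the intersection of $A_X$ with fewer than $L$ members of $\mathcal X$ or their complements. Therefore

$$\|\delta(\{z\})\|\le K+L\alpha\qquad\text{for all }z\in U.\tag{5}$$

Define a graph $\Gamma$ on $U$ by joining two nodes when the set of edges of $G$ containing both has norm greater than $\eta$. By (2) and (5), the degrees of $\Gamma$ are at most $\omega_N(\rho(K+L\alpha)/\eta)$. Call $z\in U$ *anchored* if the set of edges of $D^+$ containing $z$ has norm greater than $\eta$. By (2), at most $\omega_N(\rho(H+K)/\eta)$ nodes are anchored. Both numbers are bounded by Lemma 1. So the set $Z$ of nodes of $U$ within $\Gamma$-distance $L$ of an anchored node has bounded size.

*Case 1. $|R\setminus Z|\ge2$:* Choose distinct $u,v\in R\setminus Z$. Let $D'$ consist of the edges outside $D$ that lie in $\delta(\{z\})$ for some $z\in U$ within $\Gamma$-distance $L$ of $\{u,v\}\cap U$. There are boundedly many such $z$, so $\|D'\|$ is bounded by (5).

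Let $X\in\mathcal X$ separate $u$ and $v$, say with $u\in A_X$. Let $A$ be the component of $u$ in the subgraph of $\Gamma$ induced by $A_X$. Then $A$ is a cut, and it has no anchored node because $u\notin Z$.

The edges of $\delta(A)$ that lie in $D^+$ therefore have total norm at most $L\eta$. Those that meet $A_X\setminus A$ have total norm at most $L^2\eta$. Every other edge of $\delta(A)$ lies inside $R$ and meets $R\setminus A_X$, so it belongs to $\delta(X)\cap D'$. Since $F(A)\ge1$, we get
$$\|\delta(X)\cap D'\|\ge1-2L^2\eta=\tfrac12>\theta.$$

*Case 2. $|R\setminus Z|\le1$:* Now $|R|$ is bounded. Let $D'$ consist of the edges outside $D$ that are contained in $R$ and are cut by some member of $\mathcal X$. Whether $X$ cuts an edge inside $R$ depends only on its trace on $R$, so $\|D'\|\le2^{|R|}\alpha$ is bounded.

Call $X\in\mathcal X$ *light* if $\|\delta(X)\cap D'\|<\theta$. It suffices to find two nodes of $R$ that no light cut separates. Suppose there are none. Since $|R|>2^M$, the light cuts have at least $M$ distinct traces on $R$. Apply Lemma 2 to $D^+$ and to $M$ light cuts with distinct traces. We obtain two of them, $X$ and $Y$, such that the edges of $D^+$ meeting $X\triangle Y$ have norm at most $1-2\theta$.

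The set $A:=R\cap(X\triangle Y)$ is nonempty and avoids $v_0$, so it is a cut. An edge of $\delta(A)$ outside $D^+$ lies inside $R$ and is cut by $X$ or $Y$, so it belongs to $D'$. Hence $F(A)<(1-2\theta)+\theta+\theta=1$, a contradiction. □

**Theorem 4** *Let $\alpha\ge1$ and $s>2\alpha$, and let $\rho\ge2$ and $r$ be integers. There is a constant $C=C(\alpha,s,\rho,r)$ such that the following holds. For every rank-$\rho$ hypergraph, any number of nonnegative criteria, and every aggregator with $\omega_N(s)\le r$, if $\lambda>0$ then there are at most $Cn^r$ $\alpha$-approximate cuts.*

*Proof* Scale so that $\lambda=1$, and take $W=r$ and $\theta=\alpha/s$. By complementation it suffices to count the cheap cuts avoiding a fixed node $v_0$. Put $H_0:=0$. Given $H_i$, let $L_i$ and $H_i'$ be the constants of Lemma 3 for $H=H_i$, and put $H_{i+1}:=H_i+H_i'$.

Say that a family of such cuts has *level* $i$ if there are disjoint edge sets $D_1,\dots,D_i$, whose union has norm at most $H_i$, such that $\|\delta(X)\cap D_j\|\ge\theta$ for every member $X$ and every $j$. Let $m_i$ be the largest size of a family of level $i$. Every family has level 0. By (2), a nonempty family of level $i$ satisfies $i\le\omega_N(\alpha/\theta)\le r$. Thus $m_{r+1}=0$.

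Consider a family of level $i$. While it has more than $L_i$ atoms, apply Lemma 3 with $D=D_1\cup\dots\cup D_i$, and remove the members that separate the resulting pair $u,v$. The removed members form a family of level $i+1$, with $D_{i+1}=D'$. Each removal reduces the number of atoms, so there are fewer than $n$ removals. At the end at most $2^{L_i}$ members remain. Hence
$$m_i\le n\,m_{i+1}+2^{L_i},$$
and so $m_0=O(n^r)$. □

A graph made of parallel paths shows that the exponent cannot be improved for any aggregator.

**Corollary 5** *Fix $\alpha\ge1$ and $\rho\ge2$, and consider rank-$\rho$ instances with nonnegative criteria and $\lambda>0$.*

(i) *For every fixed aggregator $N$, the maximum number of $\alpha$-approximate cuts is $\Theta(n^{\omega_N(2\alpha)})$.*

(ii) *For the $\ell_p$ norm with fixed real $p\ge1$, this number is $O(n^{\lfloor(2\alpha)^p\rfloor})$, with a constant independent of $k$. The bound is tight when $k\ge\lfloor(2\alpha)^p\rfloor$.*

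(iii) *For a nonnegative positive semidefinite matrix $Q$, the number of cuts whose quadratic cost is at most $\alpha$ times the minimum is $O(n^{\lfloor4\alpha\rfloor})$, with a constant independent of $Q$.*

*Proof* In the definition of width we may require $N(a_i)=1$, and such vectors form a compact set. Hence $\omega_N(s)=\omega_N(2\alpha)$ for some $s>2\alpha$, and Theorem 4 gives the upper bound in (i). For (ii), choose $s>2\alpha$ with $\lfloor s^p\rfloor=\lfloor(2\alpha)^p\rfloor$. For (iii), do the same with $p=2$ and with $\sqrt\alpha$ in place of $\alpha$.

For the lower bounds, let $r=\omega_N(2\alpha)$, and take $a_1,\dots,a_r$ with every $N(a_i)=1$ and $\sigma:=N(\sum_ia_i)\le2\alpha$. Join two terminals by $r$ internally disjoint paths of nearly equal length, and give each edge of path $i$ the cost vector $a_i$. A cut separating the terminals costs at least $\sigma$. Any other cut crosses some path twice and costs at least 2. Therefore $\sigma\le\alpha\min\{\sigma,2\}\le\alpha\lambda$. The $\Omega(n^r)$ cuts that cross each path exactly once all cost $\sigma$. □

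For $k=1$ this gives Karger's exponent $\lfloor2\alpha\rfloor$ at every fixed rank; compare [2, Corollary 3]. For the min–max objective with fixed $k$, the exponent is $k\lfloor2\alpha\rfloor$.

## 4 Minimum cuts with multiple aggregated objectives

We now consider a fixed number $g$ of objectives $F_1,\dots,F_g$. Each $F_j$ applies its own aggregator $N_j$ to its own list of nonnegative criteria, of arbitrary length. A cut is *Pareto optimal* if no cut is at least as good in every $F_j$ and better in one. An example with $g=2$ is the trade-off between the mean and the standard deviation of the cut cost, when the edge costs have nonnegative means and covariances.

As in [2, Sect. 4], we cover the objective space by a strongly polynomial number of regions and count approximate cuts in each region.

**Theorem 6** *Fix $g,\rho,r$ and $s>2$. Suppose that $G$ has rank $\rho$, that $\sum_j\omega_{N_j}(s)\le r$, and that every $F_j$ is positive on all cuts. Then the number of Pareto optimal cuts is $O(n^{r+g}\log^gn)$, with a constant depending only on $g,\rho,r,s$.*

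*Proof* Merge parallel edges by adding their costs, so that $|E|\le n^\rho$. Fix $\alpha$ with $1<\alpha<s/2$. For a cut $X$, let $b_j$ be the integer power of $\alpha$ with $b_j\le F_j(X)<\alpha b_j$.

We first count the possible values of $b_j$. Write $\|\cdot\|_j$ for the edge norm of $F_j$. Scan the edges by nonincreasing $\|\{e\}\|_j$, and keep an edge if it joins different components of the edges kept so far. At most $n-1$ edges are kept. The first scanned edge $e$ of $\delta(X)$ is kept, and $\|\{e\}\|_j\le F_j(X)\le|E|\,\|\{e\}\|_j$. So $b_j$ takes $O(n\log n)$ values.

Now let $X$ be Pareto optimal, and put $F_b:=\max_jF_j/b_j$. Every cut $Y$ has $F_j(Y)\ge F_j(X)$ for some $j$, so $F_b(Y)\ge1$. Thus $X$ is $\alpha$-approximate for $F_b$.

A vector of value at least 1 under $\max_jN_j/b_j$ has value at least 1 under some $N_j/b_j$, and scaling does not change the width. Hence the aggregator of $F_b$ has width at most $r$ at $s$. Theorem 4 gives $O(n^r)$ cuts for each $b$. □

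## 5 Algorithms

We now assume that the costs are rational, and that $N$ can be evaluated to relative accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. The proof of Theorem 4 presupposes the family of cheap cuts, so finding them needs a different argument. We combine three tools:

(1) A convex relaxation. For $x\in\mathbb R^V$ let $\nabla x(e):=\max_{v\in e}x_v-\min_{v\in e}x_v$ and $F(x):=\|\nabla x\|$. This function is convex, and $F(\mathbf 1_X)=F(X)$. The ellipsoid method minimizes it over an explicitly given rational polytope, to any prescribed additive accuracy, in polynomial time [11].

(2) A consistency procedure that strengthens the relaxation by excluding assignments to small node sets. It is in the spirit of lift-and-project methods [21] and of LP-based propagation for constraint satisfaction [7].

(3) A contraction order, analogous to the sequence of pendant pairs in the algorithm of Nagamochi and Ibaraki [17]. This order is needed only in the analysis, and the next lemma provides it.

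Put $\gamma:=(1-2^{-1/q})/2$ and $\beta:=3/\gamma^2=O(q^2)$.

**Lemma 7** *There are node pairs $\{u_1,v_1\},\dots,\{u_{n-1},v_{n-1}\}$, forming a spanning tree on $V$, with the following property. If $y\in[0,1]^V$ has equal values at $u_i$ and $v_i$ for every $i<j$, and takes the two values 0 and 1 on $\{u_j,v_j\}$, then $F(y)\ge\lambda/\beta$.*

*Proof* It suffices to find the first pair, since we may then merge it and repeat, and merging does not decrease $\lambda$. Let
$$\kappa:=\max_{u\ne v}\ \min\{F(x):\ x\in[0,1]^V,\ x_u=1,\ x_v=0\}.$$
We must show that $\lambda\le\beta\kappa$.

Among the vectors $z\in[0,1]^V$ with maximum entry 1 and $\|\nabla z\|_*\le3\kappa/\gamma$, choose one with smallest support. The all-ones vector shows that such vectors exist. Let $z_u=1$, and let $v$ carry the largest entry among the other nodes.

Suppose that $z_v\ge1-\gamma$. Take $x\in[0,1]^V$ with $x_u=1$, $x_v=0$ and $F(x)\le\kappa$, and form the coordinatewise products $z':=zx$ and $z'':=z(1-x)$. For an edge $e$, let $m_e$ and $M_e$ be the minimum and maximum of $x$ on $e$. On this edge, write $z'=m_ez+(x-m_e)z$ and $z''=(1-M_e)z+(M_e-x)z$. This gives
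$$\nabla z'(e)\le m_e\nabla z(e)+\nabla x(e),\qquad\nabla z''(e)\le(1-M_e)\nabla z(e)+\nabla x(e).$$
Since $m_e+(1-M_e)\le1$, inequality (3) shows that one of $\|\nabla z'\|_*$ and $\|\nabla z''\|_*$ is at most
$$(1-2\gamma)\frac{3\kappa}\gamma+3\kappa=(1-\gamma)\frac{3\kappa}\gamma.$$
Both products have smaller support than $z$, and both have maximum entry at least $1-\gamma$. Rescaling the better one contradicts the choice of $z$.

Hence $z_v<1-\gamma$, and so $\gamma\mathbf 1_{\delta(\{u\})}\le\nabla z$. It follows that $\lambda\le F(\{u\})\le3\kappa/\gamma^2$. □

Let $t$ be the least positive integer with $2^t\ge(16\alpha\beta\rho t)^{q/2}$, and put $d:=2^t$. Then $d=(\alpha\rho q)^{O(q)}$. A *pattern* is a map $\sigma:S\to\{0,1\}$ with $S\subseteq V$ and $|S|\le3d+2$. Its distance from $x\in[0,1]^V$ is
$$\operatorname{dist}(x,\sigma):=\sum_{v\in S}|x_v-\sigma(v)|,$$
which is an affine function of $x$ on the cube.

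Given a polytope $P\subseteq[0,1]^V$ and a number $B>0$, we *test* $\sigma$ by approximately minimizing $F$ over the points of $P$ that agree with $\sigma$. The test must accept if some such point has $F(x)\le B$, and must reject if none has $F(x)\le2B$.

**Algorithm 1** LIST CUTS

**Input:** an instance of (1) and a bound $B>0$

**Output:** a list containing every cut $X$ with $F(X)\le B$

1. Let $P\leftarrow[0,1]^V$, and declare all patterns *alive*.
2. Test each alive pattern $\sigma$ in turn. If it is rejected, declare it *dead* and add the inequality $\operatorname{dist}(x,\sigma)\ge1$ to $P$.
3. Repeat step 2 until a complete pass rejects nothing.
4. Order the nodes arbitrarily, and let $\mathcal L_0$ contain only the empty assignment.
5. For $i=1,\dots,n$, extend each member of $\mathcal L_{i-1}$ to the $i$th node in both ways. Let $\mathcal L_i$ consist of the extensions that contain no dead pattern.
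6. Return the cuts defined by the nonconstant members of $\mathcal L_n$.

Suppose that $F(X)\le B$. As long as $\mathbf 1_X\in P$, no pattern agreeing with $\mathbf 1_X$ can be rejected, and so $\mathbf 1_X$ stays in $P$. Thus the output contains $X$.

It remains to show that the lists are short. We would like to repeat the Venn diagram argument of Lemma 2 with points of $P$ in place of cuts. The difficulty is that a fractional cell can cost far less than $\lambda$. We overcome this by enlarging the patterns until Lemma 7 applies to every cell.

**Lemma 8** *If $B\le4\alpha\lambda$, then after step 3 every set of $d$ nodes is the domain of some dead pattern.*

*Proof* After step 3, every alive pattern has a *witness*, that is, a point $x\in P$ that agrees with it and has $F(x)\le2B$. Moreover,

$$\text{every pattern at distance less than 1 from a point of }P\text{ is alive.}\tag{6}$$

Applying (6) to a witness shows that restrictions of alive patterns are alive. It also shows that an alive pattern on at most $3d+1$ nodes has an alive extension to any further node.

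Suppose that all patterns on some set $S$ of $d=2^t$ nodes are alive. A *system* is a tuple $(\sigma_1,\dots,\sigma_t)$ of alive patterns with a common domain. It gives each node $v$ of that domain the *label* $(\sigma_1(v),\dots,\sigma_t(v))$. Start with a system on $S$ in which each label $a\in\{0,1\}^t$ occurs exactly once. All systems below extend this one.

Take the pairs $\{u_j,v_j\}$ of Lemma 7, and consider a system whose domain has at most $3d$ nodes. Call $j$ *$a$-active* if the system can be extended to $u_j$ and $v_j$ so that exactly one of them has label $a$. Given witnesses $x^1,\dots,x^t$ for its patterns, define
$$y^a_v:=\prod_{i=1}^t\big(1-|x^i_v-a_i|\big).$$
On the domain of the system, $y^a$ is the indicator of the label $a$.

We claim that if $j$ is not $a$-active, then $y^a$ has equal values at $u_j$ and $v_j$. Otherwise, name these two nodes $u,v$ so that $y^a_u>y^a_v$. Every factor at $u$ is positive, and for some index $i_0$ the factor at $u$ exceeds the factor at $v$.

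By (6), setting $u\mapsto a_{i_0}$ and $v\mapsto1-a_{i_0}$ gives an alive extension of $\sigma_{i_0}$. For $i\ne i_0$, setting $u\mapsto a_i$ gives an alive extension of $\sigma_i$, again by (6), and we can extend it further to $v$. If $u$ or $v$ is already in the domain, the same inequalities show that these values agree with the existing ones. Now $u$ has label $a$ and $v$ does not. So $j$ is $a$-active, which proves the claim.

Each $y^a$ is nonconstant on $S$, and the pairs form a spanning tree. Hence some index is $a$-active. Process the $d$ labels in turn. For label $a$, let $j(a)$ be the least $a$-active index, and replace the current system by a corresponding extension. The domain never exceeds $d+2d$ nodes. An index that is not $a$-active cannot become so later, because restrictions of alive patterns are alive.

Choose witnesses for the final system. For every $a$, the vector $y^a$ is constant on each pair before $j(a)$, and takes the values 0 and 1 on pair $j(a)$. Lemma 7 gives $F(y^a)\ge\lambda/\beta$.

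On the other hand, let $X_i:=\{v:x^i_v>\tau_i\}$, where $\tau_1,\dots,\tau_t$ are independent and uniform in $(0,1)$. The cells of these sets satisfy $\mathbb E\,\mathbf 1_{A_a}=y^a$, and $\mathbb E\,\mathbf 1_{\delta(X_i)}=\nabla x^i$. Taking expectations in (4) and using convexity, we get
$$\sum_a\nabla y^a\le\rho\sum_i\nabla x^i.$$
The right side has norm at most $8\alpha\rho t\lambda$. By (2) and Lemma 1,
$$2^t\le\omega_N(8\alpha\beta\rho t)<(16\alpha\beta\rho t)^{q/2},$$
contrary to the choice of $t$. □

**Theorem 9** *Fix $\alpha\ge1$, $\rho$ and $W$. Consider rank-$\rho$ instances with any number of nonnegative rational criteria, $\lambda>0$, and a polynomial-time evaluable aggregator with $\omega_N(2)\le W$. A deterministic algorithm lists a set of cuts containing all $\alpha$-approximate cuts, in time $n^{(\alpha\rho q)^{O(q)}}$ times a polynomial in the input size, where $q=2\log_2(W+1)$.*

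*Proof* We may round $\alpha$ up to an integer. Suppose that $B\le4\alpha\lambda$. There are $n^{O(d)}$ patterns, so steps 2–3 make $n^{O(d)}$ tests. By Lemma 8, no list $\mathcal L_i$ shatters $d$ nodes, so $|\mathcal L_i|\le(n+1)^d$.

To choose $B$, start from a positive rational lower estimate of the least positive value $\|\{e\}\|$. This is at most $\lambda$. Run Algorithm 1, and compute for each returned cut an estimate $\tilde F(X)\in[F(X),2F(X)]$. Stop if some cut has $\alpha\tilde F(X)\le B$, and otherwise double $B$.

On stopping we have $B\ge\alpha\lambda$, so the list contains all $\alpha$-approximate cuts. We stop at the latest when $B\ge2\alpha\lambda$. Hence $B\le4\alpha\lambda$ throughout, and the number of doublings is polynomial in the input size. □

Comparing the listed cuts gives a cut of cost at most $(1+2^{-j})\lambda$ in time polynomial in the input size and $j$. We call this *solving (1) to arbitrary precision*. When costs can be compared exactly, we obtain an exact optimum.

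**Corollary 10** *In graphs and fixed-rank hypergraphs with rational data, the following problems can be solved exactly in deterministic polynomial time:*

(i) *for a fixed integer $p\ge1$, minimizing $\sum_{j=1}^kc^j(\delta(X))^p$ over all cuts, where the criteria are nonnegative and $k$ is part of the input;*

(ii) *minimizing $\sum_{e,f\in\delta(X)}Q_{ef}$ over all cuts, where $Q$ is positive semidefinite and has nonnegative entries.*

*Remark 11* Neither condition on $Q$ can be dropped unless P = NP. If $Q_{ef}=1$ for distinct adjacent edges and $Q_{ef}=0$ otherwise, then the cuts of cost zero are the matching cuts, whose existence is NP-complete to decide [6]. If $G$ is a star and $Q=\xi\xi^{\mathsf T}$, they are the nonempty zero-sum subsets of the entries of $\xi$.

Corollary 5 shows unconditionally that a class of aggregators admits one polynomial bound on the number of minimum cuts only if $\omega_N(2)$ is bounded on the class. The same condition is necessary for a polynomial algorithm.

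**Theorem 12** *Let $\mathcal N$ be a class of aggregators, each evaluable in polynomial time, with $\sup_{N\in\mathcal N}\omega_N(2)=\infty$. Under ETH, no polynomial time algorithm solves (1) to arbitrary precision on graphs for all $N\in\mathcal N$. This remains true if the algorithm and its leading constant, but not its exponent, may depend on $N$.*

The proof is in the Appendix.

## 6 Conclusion

For nonnegative criteria and bounded rank, we have determined the exponent of the maximum number of approximate global minimum cuts under every monotone norm. For efficiently evaluable norms, the same quantity decides, under ETH, whether a class of norms gives a polynomial problem. The classical assumption of a fixed number of criteria is one way to bound this quantity, and using an $\ell_p$ norm with fixed $p$ is another.

Our proofs give very large constants. The algorithm is not strongly polynomial, and its exponent is much larger than that of the counting bound. We leave the following:

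**Open Problem** Can all $\alpha$-approximate cuts for the $\ell_p$ norm be found in time $n^{\lfloor(2\alpha)^p\rfloor}$ times a polynomial in the input size whose degree does not depend on $p$ or $\alpha$?

## Appendix

Here we prove Theorem 12. In the $r$-SUM problem we are given $r$ lists of $\ell$ integers, each of $O(r\log\ell)$ bits, and must decide whether one number from each list can be chosen so that the sum is zero. By the reduction of Pătraşcu and Williams [18], ETH implies that there is no constant $c$ such that $r$-SUM is solvable in $O(\ell^c)$ time for every fixed $r$.

We encode $r$-SUM on the parallel paths of Corollary 5. The main task is to find a short segment along which $N$ has a well-separated minimum, since $N$ need not be smooth or strictly convex.

*Proof of Theorem 12* Fix $r\ge2$. Since $1.01^{70}>2$, Lemma 1 shows that $\omega_N(1.01)$ is also unbounded on $\mathcal N$. We can therefore fix $N\in\mathcal N$ and rational vectors $a_1,\dots,a_r\ge0$ with every $N(a_i)\ge1$ and $N(\sum_ia_i)\le1.02$. For $z\in\mathbb R^2$ put
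$$T(z):=z_1a_1+z_2(a_2+\dots+a_r).$$
For $z\ge0$ we have $\max\{z_1,z_2\}\le N(T(z))\le1.02\max\{z_1,z_2\}$. The function $\psi(\xi):=N(T(1+\xi,1-\xi))$ is convex and $1.02$-Lipschitz on $[-1,1]$.

Given an $r$-SUM instance whose numbers have absolute value at most $U\ge1$, let $h$ be the largest power of 2 with $h\le1/(100rU)$.

We first locate a point where $\psi$ bends. The second differences $\Delta_s(\xi):=\psi(\xi+s)+\psi(\xi-s)-2\psi(\xi)$ satisfy
$$\Delta_{1/16}(0)\ge0.085>20\cdot(1/16)^2,\qquad\Delta_{2s}(\xi)=\Delta_s(\xi-s)+2\Delta_s(\xi)+\Delta_s(\xi+s).$$
Start from $\xi=0$ and $s=1/16$. Repeatedly halve $s$, and move to whichever of the three points has the largest computed second difference. We compute these differences with error at most $h^2$, so a step replaces the current value $\Delta$ by at least $\Delta/4-2h^2$. After $O(\log(1/h))$ steps we reach $\xi_0$ with
$$|\xi_0|\le1/16\qquad\text{and}\qquad\Delta_h(\xi_0)\ge20h^2-3h^2\ge h^2.$$

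Write $\psi_0:=\psi(\xi_0)$, so $1\le\psi_0\le1.1$. Compute a rational $\tau$ within $h/4$ of $(\psi(\xi_0+h)-\psi(\xi_0-h))/(2h\psi_0)$. Then $|\tau|\le1.04$, and convexity gives

$$\psi(\xi_0+\zeta)\ge\psi_0(1+\tau\zeta)+|\zeta|h/5\qquad\text{for }h\le|\zeta|\le1/2.\tag{7}$$

Let $z:=(1+\xi_0,1-\xi_0)$ and $f:=(1,-1)-\tau z$. Both entries of $f$ have absolute value less than $2.2$. By homogeneity,
$$N(T(z+\eta f))=(1-\eta\tau)\,\psi(\xi_0+\zeta),\qquad\text{where }\zeta=\frac\eta{1-\eta\tau}.$$
Thus $N(T(z))=\psi_0$, while (7) gives

$$N(T(z+\eta f))\ge\psi_0+2h^2/5\qquad\text{for }2h\le|\eta|\le1/50.\tag{8}$$

Now join two terminals by $r$ internally disjoint paths, where path $i$ has one edge for each number in list $i$. Put $z_{(1)}:=z_1$ and $z_{(i)}:=z_2$ for $i\ge2$. The edge of path $i$ that represents the number $m$ receives the cost vector
$$0.9\,z_{(i)}a_i+T\Big(\frac z{10r}+2hm\,f\Big).$$
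By the choice of $h$, the argument of $T$ is nonnegative. So a cut that crosses some path at least twice costs at least $1.8\cdot15/16>1.6$.

Every other cut crosses each path exactly once, and thereby selects numbers $m_1,\dots,m_r$. Its criteria vector is $T(z+\eta f)$, where $\eta=2h\sum_im_i$ and $|\eta|\le1/50$. It costs $\psi_0$ if the selected numbers sum to zero. Otherwise, by (8), it costs at least $\psi_0+2h^2/5$.

Consequently, if the $r$-SUM instance has a solution, then every cut of cost at most $(1+h^2/4)\lambda$ exhibits one. For fixed $r$, the graph has $O(\ell)$ edges, and both the costs and the required precision use $O(\log\ell)$ bits. An algorithm with exponent $c$ would therefore solve $r$-SUM in $O(\ell^{c+2})$ time for every fixed $r$, contradicting ETH. □
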